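\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\tp}{{\rm T}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[4]

\begin{document}

\title{Limit Cycles and a Sharp Logarithmic Loss for the Constant-Parameter Heavy-Ball Method on Linear-Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state-feedback linear-quadratic regulator (SLQR) can be solved by running a momentum method on the feedback gain. Feng and Ni proposed the Heavy-ball method, in symplectic Euler form with constant step size $T$ and damping $d$, and stated that it has convergence order $1-c/\sqrt\kappa$ ($\kappa$ the condition number). We show that a logarithmic factor is lost, and that the cycles responsible occur in ordinary SLQR problems.

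Specifically, consider the scalar integrator with unit weights. For every small $\eps$, every sufficiently small $T$ and every $0<d\le\eps^{4/T}$, the method has a cycle whose cost is within $\eps$ of the optimum, and it fails to converge from some start at rest in that sublevel set. For a plant of any fixed dimensions drawn from any density, as $T,d\to0$, the probability that such a cycle exists tends to one if $T\log(1/d)\to\infty$ and to zero if $T\log(1/d)\to0$. Finally, we give an explicit three-state plant for each large $\kappa$ on which the best constant tuning, for starts at rest with a fixed small gap $\eps$, has asymptotic order $1-\Theta\big(\log(1/\eps)/(\sqrt\kappa\log\kappa)\big)$. A logarithmic loss was known for analytic objectives constructed from the step size. Here the objective is an SLQR cost, and it is fixed before the parameters are chosen.

\medskip
\textbf{Keywords:} linear-quadratic regulator, Heavy-ball method, lower bound, limit cycle, symplectic Euler discretization
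\end{abstract}

\section{Introduction}

Policy gradient methods improve a controller by differentiating its closed-loop cost, and the linear-quadratic regulator (LQR) is the standard problem on which they are analyzed \cite{Fazel,FP}. Gradient descent needs on the order of $\kappa$ iterations per digit of accuracy. One hopes that momentum reduces this number to $\sqrt\kappa$.

Feng and Ni \cite{FN} pursue this goal by applying the symplectic Euler scheme to the Heavy-ball flow, with a restart whenever the cost exceeds a given level. Their Theorem 6 states the order $1-c/\sqrt\kappa$ for damping $d\sim1/\sqrt\kappa$, and their Remark 4 adds that the initial gain does not affect this order. The contraction per step near the optimum is at best of order $dT$. The claim therefore needs a step size $T$ that stays bounded away from zero as $d\to0$. Their Lemma 5, adopted from \cite{MJ}, asserts that such a step size exists. In this paper we show that it does not, even for $\dot x=u$, and we determine how fast the step size must shrink.

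\subsection{Related Works}

\textbf{Heavy-ball method on smooth functions:}
The method accelerates on quadratics and near a nondegenerate minimizer \cite{Polyak}, and locally under the Polyak-\L ojasiewicz condition \cite{KW}. It may cycle on smooth strongly convex functions \cite{LRP}. Goujaud, Taylor and Dieuleveut \cite{GTD} proved that each tuning is either unaccelerated on a quadratic or cycles on some function of that class. See \cite{1D} for dimension one and \cite{Liu} for a cycle reached from rest. The objectives in these examples are designed for the tuning that they defeat.

\noindent\textbf{Heavy-ball method on analytic functions:}
The closest work is \cite{Verlet}. It uses modified energies to obtain acceleration up to a logarithm for analytic objectives. It also shows that the logarithm is needed over that class. Given the step size, it constructs by interpolation an analytic perturbation of a quadratic that has an attracting cycle when the damping is exponentially small. Such a construction does not decide whether a given objective has cycles. In particular, it does not cover SLQR costs, which form a finite-dimensional family once the plant dimensions are fixed.

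\noindent\textbf{Exponentially small effects:}
Exponentially small upper bounds on the energy drift of analytic symplectic maps are classical \cite{Neishtadt,BG}. Lower bounds for a prescribed map are more delicate \cite{Gelfreich}. Ours combines the Lyapunov--Schmidt description of resonance tongues \cite{BGV} with a positivity property of the kind known for the semi-standard map \cite{GP}. Our argument for starts at rest adapts Birkhoff's construction of invariant continua \cite{Birkhoff}.

\medskip
The contributions of this paper are the following.
\begin{enumerate}
\item We prove an exponential lower bound on the necessary damping for \emph{one} objective, the integrator cost $\frac12(K+K^{-1})$, at \emph{every} sufficiently small step size (Theorem \ref{thm:scalar}). The failure occurs from rest and inside an arbitrarily small sublevel set. For each such step size it occurs on an open set of initial gains, apart from finitely many values of the damping.

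\item We show that cycles are typical. For random plants of any fixed dimensions, their existence obeys a zero--one law governed by $T\log(1/d)$ (Theorem \ref{thm:generic}).

\item On an explicit plant with large $\kappa$, we find the best asymptotic order over all constant tunings up to absolute constants, including its dependence on a small initial gap (Theorem \ref{thm:rate}). The tuning may use full knowledge of the plant.
\end{enumerate}
To our knowledge, these are the first lower bounds of this strength for the Heavy-ball method on an objective that does not depend on the step size. The converse halves of items 2 and 3 use Theorem \ref{thm:upper}, an upper bound of the same type as that of \cite{Verlet}. We prove it because we need its dependence on the gap and on the plant, and we claim no novelty for its method. Our lower bounds concern this iteration only, not all first-order methods.

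\textit{Notation}. The spectral and Frobenius norms are $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$, and $\lambda_1(\cdot)$ is the smallest eigenvalue of a symmetric matrix. When gains are regarded as vectors, $|\cdot|$ is the Euclidean norm and $\langle x,y\rangle=x^\tp y$, also for complex vectors. The conjugate transpose is denoted by ${\rm H}$. The letter $C$ denotes a positive constant that may change between occurrences.

\section{Problem Formulation}

Consider the system $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\mathbb E\,x(0)x(0)^\tp=\Sigma$. A \emph{plant} is a tuple $P=(A,B,Q,R,\Sigma)$ with $(A,B)$ stabilizable and $Q,R,\Sigma\succ0$. Let $\mathcal S$ be the set of gains $K$ for which $A_K=A-BK$ is Hurwitz. For $K\in\mathcal S$, the feedback $u=-Kx$ has the cost
\[
f(K)=\mathbb E\int_0^\infty(x^\tp Qx+u^\tp Ru)\,{\rm d}t=\Tr(X\Sigma),\qquad A_K^\tp X+XA_K+K^\tp RK+Q=0 .
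\]

\begin{lemma}[\cite{FP,FN}]\label{lem:known}
The cost is a rational function of $(K,P)$, and its sublevel sets in $\mathcal S$ are compact. Its gradient is $\nabla f(K)=2(RK-B^\tp X)Y$, where $A_KY+YA_K^\tp+\Sigma=0$. Its only stationary point is the minimizer $K^*$, and $\nabla^2f(K^*)[E,E]=2\Tr(E^\tp REY^*)$, where $Y^*\succ0$ is the value of $Y$ at $K^*$.
\end{lemma}

Let $\mu$ and $L$ be the smallest and largest eigenvalues of $\nabla^2f(K^*)$, and put
\[
\kappa=L/\mu,\qquad f^*=f(K^*),\qquad\mathcal S_\eps=\{K\in\mathcal S:f(K)\le f^*+\eps\}.
\]
The iteration in \cite[Theorem 6]{FN} is
\begin{equation}\label{hb}
p_{k+1}=(1-2dT)p_k-T\nabla f(K_k),\qquad K_{k+1}=K_k+Tp_{k+1},
\end{equation}
with constants $T,d>0$. Eliminating the momentum gives
\begin{equation}\label{hb2}
(1-dT)(2K_k-K_{k+1}-K_{k-1})-dT(K_{k+1}-K_{k-1})=T^2\nabla f(K_k).
\end{equation}

\begin{definition}
A trajectory of (\ref{hb}) starts at rest if $p_0=0$. An $\eps$-cycle is a nonconstant periodic trajectory whose gains all lie in $\mathcal S_\eps$.
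\end{definition}

The restarting rule of \cite{FN} resets the momentum when $f(K_{k+1})$ exceeds a fixed level $\alpha_1$. If $\alpha_1\ge f^*+\eps$, the rule does not act on a trajectory in $\mathcal S_\eps$. Nor does it act when $\alpha_1=f(K_0)$ and a cycle is started at its point of highest cost.

\section{Properties of $f(K)$ and Sufficient Damping}

For $\alpha>0$, define
\[
\Lambda=\Lambda(\alpha)=\alpha\left(\frac{\Vert R\Vert}{\lambda_1(Q)}+\frac{\alpha^2\Vert B\Vert^2}{\lambda_1(Q)^2\lambda_1(\Sigma)^2}\right).
\]

\begin{lemma}\label{lem:holo}
If $K\in\mathcal S$ and $f(K)\le2\alpha$, then $f$ extends holomorphically to the complex gains $K+E$ with $\Vert E\Vert_F\le\frac19\sqrt{\alpha/\Lambda}$. These gains are stabilizing, and $|f(K+E)|\le4\alpha$.
\end{lemma}
\begin{proof}
Let $X$ belong to $K$, and put $\tilde K=K+E$. We have $\Vert X\Vert\le2\alpha/\lambda_1(\Sigma)$ and $\tilde K^{\rm H}R\tilde K\preceq2K^\tp RK+2\Vert R\Vert\Vert E\Vert^2I$. Hence
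\[
A_{\tilde K}^{\rm H}(2X)+(2X)A_{\tilde K}+Q+\tilde K^{\rm H}R\tilde K\preceq-Q+\left(\tfrac89+\tfrac2{81}\right)\lambda_1(Q)I\prec0 .
\]
Thus $A_{\tilde K}$ is Hurwitz, and
\[
Z(t)=\begin{pmatrix}Q^{1/2}\\R^{1/2}\tilde K\end{pmatrix}e^{A_{\tilde K}t}\Sigma^{1/2}
\quad\text{satisfies}\quad\int_0^\infty\Vert Z\Vert_F^2\,{\rm d}t\le2\Tr(X\Sigma)\le4\alpha .
\]
The extension of $f$ is $\int_0^\infty\Tr(Z^\tp Z)\,{\rm d}t$, and $|\Tr(Z^\tp Z)|\le\Vert Z\Vert_F^2$.
\end{proof}

\begin{theorem}[Sufficient damping]\label{thm:upper}
There is an absolute constant $c_0\in(0,1)$ with the following property. For any plant and any $\eps>0$, let $\alpha=f^*+\eps$ and suppose that
\[
T\sqrt\Lambda\le c_0,\qquad\left(\frac{\eps}{e\alpha}\right)^{c_0/(T\sqrt\Lambda)}\le\frac d{\sqrt\Lambda}\le1 .
\]
Then every trajectory of (\ref{hb}) with $f(K_0)+\frac12\Vert p_0\Vert_F^2\le\alpha$ stays in $\mathcal S_{2\eps}$ and converges to $(K^*,0)$.
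\end{theorem}
\begin{proof}
See Section \ref{app}.
\end{proof}

\section{Cycles of SLQR Problem}

This section shows that a condition of this form is necessary. Section \ref{sec:structure} prescribes the amplitude and phase of a cycle and solves for the parameters that sustain it. Section \ref{sec:scalar} bounds the resulting damping from below for the integrator. Section \ref{sec:generic} carries the bound to other plants by analytic continuation.

\subsection{Structure of Small Cycles}\label{sec:structure}

Fix $n$ and $m$. Let $\Omega$ be the open set of plants for which $L$ is a simple eigenvalue of $\nabla^2f(K^*)$, and let $\xi$ be a corresponding unit eigenvector. By the implicit function theorem, $K^*$, $L$ and a local choice of $\xi$ are analytic on $\Omega$. Write
\[
L^{-1}\nabla f(K^*+x)=Hx+G(x),\qquad G(x)=G_2(x,x)+G_3(x,x,x)+\cdots,
\]
with symmetric multilinear maps $G_2,G_3,\dots$. Thus $0\prec H\preceq I$ and $H\xi=\xi$.

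Let $N\ge6$ and $\theta=2\pi/N$. We expand an $N$-periodic sequence as $x_k=\sum_{j\in\mathbb Z/N}[x]_je^{ij\theta k}$ and use the norm $\Vert x\Vert_W=\sum_j|[x]_j|$. For scalar sequences this norm is submultiplicative. Put
\[
w_j=\frac{\sin^2(j\theta/2)}{\sin^2(\theta/2)},\qquad s_j=\frac{\sin j\theta}{\sin\theta}.
\]
Then $|s_j|\le w_j\le j^2$, and $w_j\ge3$ for $j\not\equiv0,\pm1$. By (\ref{hb2}), the sequence $K_k=K^*+x_k$ is a trajectory if and only if
\begin{equation}\label{fourier}
\big((1+\nu)w_j-i\eta s_j-H\big)[x]_j=[G(x)]_j\qquad\text{for all }j,
\end{equation}
where
\begin{equation}\label{nueta}
1+\nu=\frac{4(1-dT)\sin^2(\theta/2)}{LT^2},\qquad\eta=\frac{2d\sin\theta}{LT}.
\end{equation}
With $h=G_2(\xi,\xi)$, define
\[
\tau_N=3\xi^\tp G_3(\xi,\xi,\xi)+2h^\tp(w_2-H)^{-1}h-4h^\tp H^{-1}h .
\]
As $N\to\infty$ we have $w_2\to4$, so $\tau_N$ converges locally uniformly to an analytic function $\tau$ on $\Omega$.

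\begin{lemma}\label{lem:red}
For each $P_0\in\Omega$ there is $r_0>0$ with the following property. For all $N\ge6$, $P$ near $P_0$, $|r|<r_0$ and $\varphi\in\mathbb R$, equation (\ref{fourier}) has a real solution $(x,\nu_N,\eta_N)$ with $\xi^\tp[x]_1=re^{i\varphi}$, and the following assertions hold.
\begin{enumerate}
\item The solution is real analytic in $(P,r,\varphi)$ and $2\pi$-periodic in $\varphi$. The function $\nu_N$ is even in $\varphi$, and $\eta_N$ is odd.
\item The functions $\nu_N,\eta_N$ extend holomorphically in $(P,r)$, with modulus at most $1$, to the product of a complex neighborhood of $P_0$ and the disc $|r|<r_0$. This domain is independent of $N$ and $\varphi$.
\item Uniformly in $N$, $P$ and $\varphi$,
\begin{equation}\label{twist}
\nu_N=\tau_Nr^2+O(r^3),\qquad\eta_N=O(r^3),
\end{equation}
and these expansions may be differentiated in $r$. Moreover, $x_k=2r\cos(\theta k+\varphi)\xi+\tilde x_k$ with $\Vert\tilde x\Vert_W=O(r^2)$ and $\tilde x_k-\tilde x_{k-1}=O(r^2/N)$.
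\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_k=2\cos(\theta k+\varphi)\xi$, $x=r(v+y)$ and $\tilde G=r^{-1}G(r(v+y))$. Let $D_j$ be the matrix on the left of (\ref{fourier}). For $r\ne0$, equation (\ref{fourier}) together with $\xi^\tp[y]_{\pm1}=0$ is equivalent to
\begin{equation}\label{fix}
\begin{aligned}
{}[y]_j&=D_j^{-1}[\tilde G]_j\qquad(j\ne\pm1),\\
[y]_{\pm1}&=(D_{\pm1}+\xi\xi^\tp)^{-1}(I-\xi\xi^\tp)[\tilde G]_{\pm1},\\
\nu\mp i\eta&=e^{\mp i\varphi}\xi^\tp[\tilde G]_{\pm1}.
\end{aligned}
\end{equation}
For small complex $\nu$, $\eta$ and $P-P_0$, these inverses have norm at most $C/(1+w_j)$. For $j=0$ this follows from $H\succ0$, for $j=\pm1$ from the simplicity of $L$, and for the other $j$ from $w_j\ge3$. The power series of $G$ shows that $\tilde G$ is holomorphic and $\Vert\tilde G\Vert_W\le C|r|$ for small $r$ and $\Vert y\Vert_W\le1$.

Thus (\ref{fix}) is a fixed-point equation for $(y,\nu,\eta)$ whose right side is holomorphic and $O(r)$ on a ball of fixed radius. All constants are independent of $N$ and $\varphi$. By Cauchy's estimate, the map is a contraction of the ball of half that radius when $r_0$ is small. Its unique fixed point is $O(r)$ and depends analytically on the parameters. The equations are invariant under complex conjugation when the data are real, and under the reversal $(k,\varphi,\eta)\mapsto(-k,-\varphi,-\eta)$. Uniqueness now gives assertions 1 and 2.

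The bound on the inverses gives $\sum_j(1+w_j)|[y]_j|=O(r)$, which yields the estimates for $\tilde x=ry$. Up to $O(r^2)$, the only nonzero coefficients of $y$ are
\[
[y]_0=-2rH^{-1}h,\qquad[y]_{\pm2}=re^{\pm2i\varphi}(w_2-H)^{-1}h .
\]
Insert these in the last line of (\ref{fix}). Since $G$ is a gradient, $\xi^\tp G_2(\xi,z)=h^\tp z$ for all $z$, and we obtain (\ref{twist}). Cauchy's estimate allows us to differentiate it.
\end{proof}

\subsection{Analysis of the Integrator}\label{sec:scalar}

Let $n=m=1$, $A=0$ and $B=Q=R=\Sigma=1$. Then
\begin{equation}\label{phi}
f(K)=\phi(K):=\tfrac12(K+K^{-1}),\qquad K>0,
\end{equation}
and $K^*=f^*=L=1$. We orient the gain axis by writing $K=1-x$, and take $\xi=1$ in this coordinate. Then
\[
x+G(x)=\tfrac12\big((1-x)^{-2}-1\big),\qquad G(x)=\sum_{q\ge2}\frac{q+1}2x^q,\qquad\tau=6+\tfrac32-9=-\tfrac32 .
\]
All coefficients of $G$ are positive. The next lemma uses this fact to exclude cancellation in the exponentially small quantity $\eta_N$.

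\begin{lemma}\label{lem:pos}
There is $r_*>0$ such that, for the integrator,
\[
\eta_N\big(r,\tfrac\pi{2N}\big)\ge(r/6)^N\qquad\text{for all }0<r\le r_*\text{ and }N\ge6 .
\]
\end{lemma}
\begin{proof}
First, we remove the mean of $x$, whose equation in (\ref{fourier}) has the wrong sign for a positivity argument. Put $\gamma=1-[x]_0=1+O(r^2)$ and define $u$ by $1-x=\gamma(1-u)$. Then $[u]_0=0$ and $[u]_{\pm1}=\bar re^{\pm i\varphi}$, where $\bar r=r/\gamma$. Since $(1-x)^{-2}=\gamma^{-2}(1-u)^{-2}$, equation (\ref{fourier}) becomes
\begin{equation}\label{ueq}
(\lambda w_j-i\bar\eta s_j-1)[u]_j=[G(u)]_j\qquad(j\ne0),
\end{equation}
where $\lambda=\gamma^3(1+\nu_N)$ and $\bar\eta=\gamma^3\eta_N$. For small $r$ we have $0.9\le\lambda\le1.1$.

Second, we keep this number $\lambda$ fixed and consider the undamped auxiliary problem
\begin{equation}\label{aux}
[v]_0=0,\quad[v]_1=z,\quad[v]_{-1}=\zeta,\quad[v]_j=\frac{[G(v)]_j}{\lambda w_j-1}\quad(j\ne0,\pm1),
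\end{equation}
with independent complex variables $z,\zeta$. The denominators exceed $1$. Hence there is an absolute $\rho>0$ such that Picard iteration converges uniformly for $|z|,|\zeta|\le\rho$ to a holomorphic solution with $\Vert v\Vert_W\le2(|z|+|\zeta|)$. Starting the other modes at zero, each iterate has nonnegative Taylor coefficients in $(z,\zeta)$. The same is therefore true of every $[v]_j$ and $[G(v)]_j$.

Let $U'=G$ with $U(0)=0$, and define
\[
\Phi(z,\zeta)=[U(v)]_0-\frac12\sum_{j\ne0,\pm1}(\lambda w_j-1)[v]_j[v]_{-j}=\sum_{a,b\ge0}\Phi_{ab}z^a\zeta^b .
\]
By (\ref{aux}), $|\Phi|\le\Vert U(v)\Vert_W+\Vert G(v)\Vert_W\Vert v\Vert_W\le1$ if $\rho$ is small. Thus $|\Phi_{ab}|\le\rho^{-a-b}$. Invariance under $k\mapsto k+1$ shows that $\Phi_{ab}=0$ unless $N$ divides $b-a$. Invariance under $k\mapsto-k$ shows that $\Phi_{ab}=\Phi_{ba}$. When $\Phi$ is differentiated, the contributions of the modes $j\ne0,\pm1$ cancel by (\ref{aux}), which leaves
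\[
\partial_\zeta\Phi=[G(v)]_1 .
\]
In particular, $\Phi_{ab}\ge0$ whenever $b\ge1$.

Next, we bound $\Phi_{0N}$. For $1\le j\le N-2$, let $c_j$ be the coefficient of $\zeta^j$ in $[v]_{-j}$, so that $c_1=1$. For $j\ge2$ we have $\lambda w_j-1\le1.1j^2-1\le\frac54(j^2-1)$. Keeping only the quadratic term of $G$ gives
\[
\tfrac54(j^2-1)c_j\ge\tfrac32\sum_{l=1}^{j-1}c_lc_{j-l}.
\]
Since $\sum_ll(j-l)=j(j^2-1)/6$, induction yields $c_j\ge j\,5^{1-j}$. The modes $1$ and $-(N-1)$ coincide, and $N\Phi_{0N}$ is the coefficient of $\zeta^{N-1}$ in $[G(v)]_1$. Therefore
\[
N\Phi_{0N}\ge\tfrac32\sum_{l=1}^{N-2}c_lc_{N-1-l}\ge5^{-N}.
\]

Now set $z=\bar re^{i\varphi}$ and $\zeta=\bar z$, with $\varphi=\pi/(2N)$. Pairing $(a,b)$ with $(b,a)$ gives
\[
-\Im\big(\bar z[G(v)]_1\big)=\sum_{b>a}(b-a)\Phi_{ab}\,\bar r^{a+b}\sin\big((b-a)\varphi\big).
\]
The terms with $b-a=N$ are nonnegative, and one of them is at least $(\bar r/5)^N$. The other terms have total modulus at most $\sum_{q\ge2N}q^2(\bar r/\rho)^q\le2(4\bar r/\rho)^{2N}$. For $\bar r$ below an absolute constant, it follows that
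\begin{equation}\label{torque}
-\Im\big(\bar z[G(v)]_1\big)\ge\tfrac12(\bar r/5)^N .
\end{equation}

Finally, we compare $u$ with $v$. They agree in the modes $0,\pm1$. In the other modes,
\[
\big|(\lambda w_j-i\bar\eta s_j-1)^{-1}-(\lambda w_j-1)^{-1}\big|\le C|\bar\eta| .
\]
Hence $\Vert u-v\Vert_W\le C|\bar\eta|\bar r^2+C\bar r\Vert u-v\Vert_W$, and so $\Vert G(u)-G(v)\Vert_W\le C|\bar\eta|\bar r^3$. Equation (\ref{ueq}) for $j=1$ gives $\bar\eta\bar r^2=-\Im(\bar z[G(u)]_1)$. Together with (\ref{torque}), this yields
\[
\bar\eta\bar r^2+C|\bar\eta|\bar r^4\ge\tfrac12(\bar r/5)^N .
\]
For small $r$ we conclude that $\bar\eta>0$ and $\eta_N\ge(\bar r/5)^N\ge(r/6)^N$.
\end{proof}

\begin{theorem}[Necessary damping]\label{thm:scalar}
There is $\eps_0\in(0,1)$ such that, for each $\eps\in(0,\eps_0]$, there is $T_0(\eps)>0$ with the following property. Consider (\ref{hb}) for the integrator cost (\ref{phi}), with
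\[
0<T\le T_0(\eps),\qquad0<d\le\eps^{4/T}.
\]
\begin{enumerate}
\item There is an $\eps$-cycle.
\item Some trajectory that starts at rest stays in $\mathcal S_\eps$ and does not converge to $(K^*,0)$.
\item For each such $T$ and all but finitely many such $d$, there is an asymptotically stable $\eps$-cycle. It attracts an open interval of starts at rest, whose trajectories stay in $\mathcal S_\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Throughout, $\eps$ is small and $T$ is small in terms of $\eps$.

\emph{Existence.} Put $r_1=\sqrt\eps/10$ and choose $N$ such that
\[
\chi_0:=4T^{-2}\sin^2(\theta/2)-1\in[-7r_1^2,-5r_1^2].
\]
This is possible because the values of $\chi_0$ near zero are $O(T)$ apart. We have $6/T\le N\le7/T$. Relations (\ref{nueta}) are equivalent to
\[
\nu+\eta\tan(\theta/2)=\chi_0,\qquad d=\frac{T\eta}{2\sin\theta}.
\]
By (\ref{twist}) and $\tau=-3/2$, the function $\chi=\nu_N+\eta_N\tan(\theta/2)$ satisfies $\partial_r\chi<0$ on $[r_1,3r_1]$ and crosses $\chi_0$ inside this interval. The crossing point $r(\varphi)$ is analytic and periodic. For each $\varphi$ we thus obtain a periodic trajectory with step size $T$ and damping
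\[
d(\varphi)=\frac{T\,\eta_N(r(\varphi),\varphi)}{2\sin\theta}.
\]
Since $\eta_N$ is odd, $d(0)=0$. Since $\chi_0<0$, we have $T\ge\sin\theta$, and Lemma \ref{lem:pos} gives
\[
d\big(\tfrac\pi{2N}\big)\ge\tfrac12\big(\sqrt\eps/60\big)^{7/T}>\eps^{4/T}.
\]
Hence every $d\in(0,\eps^{4/T}]$ is attained. By Lemma \ref{lem:red}, the energy $\mathcal H=\phi(K)-1+p^2/2$ equals $2r^2(1+O(r)+O(T))$ along the cycle. Therefore
\begin{equation}\label{band}
\eps/100<\mathcal H<\eps/5
\end{equation}
on the cycle, which proves assertion 1.

\emph{Stability.} The function $d(\varphi)$ is nonconstant, analytic and periodic, so it has finitely many critical values. Every other value in $(0,\eps^{4/T}]$ is attained both with $d'(\varphi)>0$ and with $d'(\varphi)<0$. We show that one of these two cycles is asymptotically stable. Let $M$ be the $2\times2$ monodromy matrix of a cycle. Then $\det M=(1-2dT)^N\in(0,1)$, so it suffices to obtain $\det(I-M)>0$ and $\det(I+M)>0$.

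Let $\mathcal R(x,\nu,\eta)\in\mathbb R^N$ be the residual of (\ref{fourier}) in the time domain. Split $x$ into $z=[x]_1\in\mathbb C\cong\mathbb R^2$ and its remaining real coordinates $\tilde x$. Because (\ref{fix}) is a contraction, $\partial\mathcal R/\partial(\nu,\eta,\tilde x)$ is invertible at our solutions when $r>0$. Implicit differentiation gives
\[
\det\frac{\partial\mathcal R}{\partial(z,\tilde x)}=\det\frac{\partial\mathcal R}{\partial(\nu,\eta,\tilde x)}\cdot\det\frac{\partial(\nu_N,\eta_N)}{\partial z},\qquad
\det\frac{\partial(\nu_N,\eta_N)}{\partial(r,\varphi)}=\partial_r\chi\cdot\frac{2\sin\theta}T\,d'(\varphi).
\]
Thus $\det\partial_x\mathcal R$ is $d'(\varphi)$ times a continuous nonvanishing function of $\varphi$. The matrix $-T^2\partial_x\mathcal R$ is cyclic tridiagonal, with off-diagonal entries $1$ and $1-2dT$. Its determinant is $(-1)^{N+1}\det(I-M)$. Hence $\det(I-M)$ has opposite signs on the two cycles, and is positive on one of them.

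Next, $\det(I+M)=0$ would give a nonzero solution of the linearized recursion with $y_{k+N}=-y_k$. Such a sequence has a Fourier expansion over half-integers $j$. For these, $w_j\le0.27$ or $w_j\ge2$, so $|(1+\nu)w_j-i\eta s_j-1|\ge1/2$. Since $G'(x_k)=O(r)$, Parseval's identity excludes such a solution. This applies to all solutions in Lemma \ref{lem:red} with small $r$. At $r=0$ we have $M=I$, so $\det(I+M)>0$ throughout by continuity.

\emph{Starts at rest.} Let $\Psi$ be the map $(K_k,p_k)\mapsto(K_{k+1},p_{k+1})$. It is injective and multiplies area by $1-2dT<1$. Consider the annulus
\[
\mathcal A=\{(K,p):\eps/200\le\mathcal H\le\eps/2\}.
\]
On a fixed neighborhood of $\mathcal A$, both $\Psi$ and $\Psi^{-1}$ are defined and move points by $O(T)$.

The orbits of $\ddot K=-\phi'(K)$ are closed curves around $(1,0)$. By the classical formula for an anharmonic oscillator, their squared frequency is $1-\frac34\mathcal H+o(\mathcal H)$. The frequencies on $\partial\mathcal A$ are therefore separated from those in the band (\ref{band}). Choose a time $t_*(\eps)$ after which the polar angles swept by any point of $\partial\mathcal A$ and any point of the band differ by more than $5\pi$. Put $J=\lceil t_*/T\rceil$, and let $\Theta$ be the angle swept in $J$ steps of $\Psi$, that is, the sum of the $J$ small increments. As $T,d\to0$, the scheme converges to the undamped flow uniformly on $[0,t_*]$. Hence the values of $\Theta$ on $\partial\mathcal A$ and on the cycle differ by more than $4\pi$.

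Take a small closed disc $\mathcal D\subset\mathcal A$ centered at a point of the cycle. Backward iteration expands its area geometrically, so there is a first $l$ for which $W=\Psi^{-l}(\mathcal D)$ is not contained in $\mathcal A$. By continuity, $l\to\infty$ as $\mathcal D$ shrinks, and we take $l>J$. The set $W$ is connected and contains a point of the cycle. It therefore meets $\partial\mathcal A$, and $\Theta$ varies on $W$ by more than $4\pi$.

Suppose that neither $W$ nor $\Psi^J(W)$ meets the ray $\{K>1,\,p=0\}$. Then the polar angle $\vartheta\in(0,2\pi)$ is continuous on both sets. The function $\Theta-\vartheta\circ\Psi^J+\vartheta$ is continuous on $W$ with values in $2\pi\mathbb Z$, and so is constant. Then $\Theta$ varies by at most $4\pi$, a contradiction.

We have found a point $(K_0,0)$ within $O(T)$ of $\mathcal A$ whose iterates stay in $\mathcal A$ up to a step, either $l$ or $l-J$, at which they lie in $\mathcal D$. Shrink $\mathcal D$ and take a limit of these points. All later iterates of the limit point lie in $\mathcal A$, which proves assertion 2. If the cycle is asymptotically stable, fix instead a disc $\mathcal D$ so small that its trajectories converge to the cycle within $\mathcal A$. All starts at rest close to $(K_0,0)$ then converge to the cycle within $\{\mathcal H<\eps\}$. This proves assertion 3.
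\end{proof}

\begin{remark}
Every scalar plant with $B\ne0$ has a cost of the form $a_1y+a_2/y+a_3$, with $y=BK-A$ and $a_1,a_2>0$. After rescaling, Theorem \ref{thm:scalar} therefore applies to all such plants.
\end{remark}

\begin{remark}
Lemma 5 of \cite{FN} asserts convergence from a fixed sublevel set for all $T\le T_{\max}$, where, for (\ref{hb}), $T_{\max}$ depends on $d$ only through an upper bound. Theorem \ref{thm:scalar} is a counterexample, even if $T_{\max}$ may also depend on the plant and the sublevel set. Nonconvexity plays no role, since $\phi$ is strongly convex on $\mathcal S_\eps$.
\end{remark}

\subsection{Analysis of Typical Plants}\label{sec:generic}

General plants lack the positivity used above. However, $\eta_N$ is analytic in the plant on a domain independent of $N$. The following standard estimate of Cartan type then spreads an exponential lower bound from one plant to most others.

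\begin{lemma}\label{lem:cartan}
Let $g_N$, $N\ge6$, be functions on a connected real analytic manifold. Suppose that each point has a chart in which all $g_N$ extend holomorphically to a common polydisc, with $|g_N|\le1$. If $|g_N(w)|\ge c^N$ for some point $w$, some $c>0$ and all $N$, then $N^{-1}\log|g_N|$ is bounded in $L^1_{\rm loc}$.
\end{lemma}
\begin{proof}
Let $u\le0$ be subharmonic on $\{|z|<3\}$ and let $t\in[-1,1]$. The mean value inequality on the circle $|z-t|=1/2$ gives a point $z_0$ of that circle with $\Im z_0\ge1/4$ and $|u(z_0)|\le3|u(t)|$. The harmonic measure of $\{|z|<2,\Im z>0\}$ at $z_0$ has density bounded below on $[-1,1]$. Hence $\int_{-1}^1|u|\le C|u(t)|$.

Apply this to $u_N=N^{-1}\log|g_N|$, one coordinate at a time. On every sufficiently small coordinate cube, $\int|u_N|$ is then at most a constant times $\inf|u_N|$. A bound on one cube thus passes to any cube that overlaps it in an open set. By connectedness, a finite chain of such cubes joins $w$ to any given point.
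\end{proof}

\begin{theorem}[Zero--one law]\label{thm:generic}
Fix $n,m\ge1$ and $\eps>0$. Draw the plant from any probability distribution that has a density with respect to Lebesgue measure. As $T\to0$ and $d\to0$,
\[
\mathbb P\big(\text{iteration (\ref{hb}) has an $\eps$-cycle}\big)\longrightarrow
\begin{cases}1&\text{if }T\log(1/d)\to\infty,\\0&\text{if }T\log(1/d)\to0.\end{cases}
\]
\end{theorem}
\begin{proof}
First, we show that $\Omega$ is connected and has full measure. The set of all plants is connected, because the path $A-tI$, $t\ge0$, preserves stabilizability and enters the convex set where $A+A^\tp\prec0$. By Lemma \ref{lem:known}, $L$ is simple exactly when the largest eigenvalues of $R$ and $Y^*$ are simple. For fixed $(A,B,Q,R)$, the map $\Sigma\mapsto Y^*$ is linear and invertible, so $(A,B,Q,R,Y^*)$ are coordinates. Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. This proves both claims.

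Second, consider the plant
\[
A=\diag(0,-2I),\quad B=e_1e_1^\tp\in\mathbb R^{n\times m},\quad Q=\Sigma=I,\quad R=\diag(1,\tfrac12I).
\]
It has $K^*=e_1e_1^\tp$ and $Y^*=\diag(\frac12,\frac14I)$, so it lies in $\Omega$ with $\xi=-e_1e_1^\tp$. Moreover, $\nabla f(te_1e_1^\tp)=\phi'(t)e_1e_1^\tp$. By uniqueness in (\ref{fix}), its functions $\nu_N,\eta_N$ are those of the integrator. In particular, $\tau$ is not identically zero, so $\tau\ne0$ almost everywhere on $\Omega$.

Put $g_N(P,r)=\eta_N(P,r,\pi/(2N))$. Replacing $\xi$ by $-\xi$ amounts to replacing $r$ by $-r$. The local definitions therefore agree on a connected neighborhood of the zero section in the line bundle $\{(P,r\xi)\}$ over $\Omega$. By Lemmas \ref{lem:red}, \ref{lem:pos} and \ref{lem:cartan}, $N^{-1}\log|g_N|$ is bounded in $L^1_{\rm loc}$ there.

Now let $T\log(1/d)\to\infty$, and fix $P_0\in\Omega$ with $\tau_0=\tau(P_0)\ne0$. It suffices to find a neighborhood $\mathcal U$ of $P_0$ in which the Lebesgue measure of the plants without an $\eps$-cycle tends to zero. Indeed, finitely many such neighborhoods carry probability arbitrarily close to one.

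By Lemma \ref{lem:red}, we can choose $r_1>0$ and $\mathcal U$ such that the following holds for all $P\in\mathcal U$, all $\varphi$ and all large $N$. The solutions with $r\le3r_1$ lie in $\mathcal S_\eps$, and on $[r_1,3r_1]$ the function $\nu_N/(\tau_0r_1^2)$ increases strictly from below $2$ to above $8$. Let $\nu^*(P)$ and $\eta^*(P)$ be the values required by (\ref{nueta}). Shrink $\mathcal U$ so that $L$ varies very little on it. Then, for all small $T$ and $d$, one integer $N$ of order $1/T$ gives
\[
2\le\frac{\nu^*(P)}{\tau_0r_1^2}\le8,\qquad0<\eta^*(P)\le Cd\qquad\text{for all }P\in\mathcal U .
\]
The equation $\nu_N(P,r,\varphi)=\nu^*(P)$ has a unique root $r(P,\varphi)\in[r_1,3r_1]$, which is continuous and even in $\varphi$. Along this root, $\eta_N$ is continuous and odd in $\varphi$. Write $r(P)=r(P,\pi/(2N))$. By the intermediate value theorem, there is an $\eps$-cycle unless
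\begin{equation}\label{bad}
|g_N(P,r(P))|<Cd .
\end{equation}

To measure this set, use the coordinates $(\bar P,L)$, where $\bar P$ is the plant with $\Sigma$ scaled to unit trace. Scaling $\Sigma$ multiplies $f$ by a constant, so $\nu_N$ and $g_N$ do not depend on the coordinate $L$. The relation $r=r(P)$ reads
\[
L=\frac{4(1-dT)\sin^2(\pi/N)}{T^2\big(1+\nu_N(\bar P,r,\pi/(2N))\big)},
\]
and its right side is uniformly Lipschitz in $r$. By Fubini's theorem, the measure of (\ref{bad}) is at most a constant times the measure of the pairs $(\bar P,r)$ in the relevant compact set with $|g_N(\bar P,r)|<Cd$. By Markov's inequality and the $L^1$ bound, this is
\[
O\left(\frac N{\log(1/d)}\right)=O\left(\frac1{T\log(1/d)}\right)\longrightarrow0 .
\]

Finally, let $T\log(1/d)\to0$ and fix any plant. Pairing (\ref{hb2}) with $K_k$ and summing over a period of an $\eps$-cycle gives
\[
(1-dT)\sum_k\Vert p_k\Vert_F^2=\sum_k\langle K_k,\nabla f(K_k)\rangle .
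\]
Since $\mathcal S_\eps$ is compact, some point of the cycle has $f(K_k)+\frac12\Vert p_k\Vert_F^2\le\alpha$, where $\alpha>f^*$ depends only on the plant and on $\eps$. Theorem \ref{thm:upper} eventually applies at this level $\alpha$ and excludes the cycle. Dominated convergence completes the proof.
\end{proof}

\begin{remark}
The first limit has an equivalent uniform form. For each $\delta>0$ there is $C$ such that the probability is at least $1-\delta$ whenever $T\le1/C$ and $0<d\le e^{-C/T}$. It therefore covers a fixed small step size with damping tending to zero.
\end{remark}

\section{Optimal Convergence Order of SLQR Problem}

We now convert the damping threshold into a convergence order. As in \cite{FN,MJ}, the order is asymptotic, in that the prefactor may depend on the plant and on the tuning.

\begin{definition}
For a given plant, $\varrho_\eps(T,d)$ is the infimum of the numbers $q\in(0,1)$ for which there is $C$ such that
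\[
\Vert K_k-K^*\Vert_F\le Cq^k\Vert K_0-K^*\Vert_F
\]
for all $k\ge0$ and all trajectories of (\ref{hb}) that start at rest in $\mathcal S_\eps$. If no such $q$ exists, or if one of these trajectories leaves $\mathcal S$, we put $\varrho_\eps(T,d)=1$.
\end{definition}

\begin{example}\label{ex}
For $\kappa\ge3$, take three integrators whose inputs are measured in different units:
\[
A=0,\quad Q=\Sigma=I_3,\quad R=\diag(\sigma_1,\sigma_2,\sigma_3)=\diag\Big(1,\frac1{\log\kappa},\frac1\kappa\Big),\quad B=R^{1/2}.
\]
\end{example}

Here $K^*=B^{-1}$, $f^*=3$ and $Y^*=I/2$. The eigenvalues of $\nabla^2f(K^*)$ are the $\sigma_i$, so the condition number is $\kappa$. For diagonal $K$ the gradient is diagonal, and $f(K)=\sum_i\phi(\sqrt{\sigma_i}K_{ii})$. Diagonal trajectories therefore split into three copies of the integrator iteration, with parameters $(T\sqrt{\sigma_i},\,d/\sqrt{\sigma_i})$.

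\begin{theorem}[Optimal order]\label{thm:rate}
Let $0<\eps\le\eps_0$. For all $\kappa$ sufficiently large in terms of $\eps$, the plant of Example \ref{ex} satisfies
\[
\frac{c_0}{18}\,\frac{\log(1/\eps)}{\sqrt\kappa\,\log\kappa}\ \le\ 1-\inf_{T,d>0}\varrho_\eps(T,d)\ \le\ 16\,\frac{\log(1/\eps)}{\sqrt\kappa\,\log\kappa}.
\]
The same bounds hold with the restarting rule at any fixed level $\alpha_1\ge f^*+2\eps$.
\end{theorem}
\begin{proof}
For the right inequality we weigh a cycle against a slow mode, as in \cite{GTD,Verlet}. Suppose that $\varrho=\varrho_\eps(T,d)<1$. On the eigenspace of $\sigma_i$, the linearized iteration has characteristic roots $z_1,z_2$ with
\begin{equation}\label{roots}
z_1z_2=1-2dT,\qquad(1-z_1)(1-z_2)=T^2\sigma_i,\qquad(1-z_1)+(1-z_2)=2dT+T^2\sigma_i .
\end{equation}
Letting $K_0\to K^*$ for fixed $k$ shows that the linearized solution with $y_{-1}=y_0=1$ is $O(q^k)$ for every $q>\varrho$. Since $y_k-z_2y_{k-1}=z_1^k(1-z_2)$ and $z_2\ne1$, we get $|z_1|\le\varrho$. Likewise $|z_2|\le\varrho$. Relations (\ref{roots}) for $i=1$ and $i=3$ now give
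\begin{equation}\label{lin}
T<2,\qquad1-\varrho\le T\min\Big\{2d,\ \frac1{\sqrt\kappa},\ \frac1{\kappa d}\Big\}.
\end{equation}
If $d\ge\kappa^{-1/4}$, then $1-\varrho\le2\kappa^{-3/4}$, which suffices for large $\kappa$.

Let $d<\kappa^{-1/4}$. If $T>T_0(\eps)$, then for large $\kappa$ the parameters of the second integrator satisfy
\[
\frac T{\sqrt{\log\kappa}}\le T_0(\eps),\qquad d\sqrt{\log\kappa}\le\eps^{4\sqrt{\log\kappa}/T_0(\eps)}\le\eps^{4\sqrt{\log\kappa}/T}.
\]
Start the other two integrators at their optima. Theorem \ref{thm:scalar} then gives a nonconvergent start at rest in $\mathcal S_\eps$, which contradicts $\varrho<1$. Hence $T\le T_0(\eps)$. The same theorem, applied to the first integrator, forces $\eps^{4/T}<d<\kappa^{-1/4}$. Thus
\begin{equation}\label{step}
T<16\,\frac{\log(1/\eps)}{\log\kappa},
\end{equation}
and (\ref{lin}) gives the right inequality.

For the left inequality, take
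\[
d=\frac1{2\sqrt\kappa},\qquad T=\frac{c_0\log(1/\eps)}{9\log\kappa}.
\]
With $\alpha=3+\eps$ we have $\Lambda=\alpha(1+\alpha^2)\in[1,81]$. For large $\kappa$ we have $T\sqrt\Lambda\le c_0$ and $\eps^{c_0/(9T)}=1/\kappa\le d/9$. By Theorem \ref{thm:upper}, all starts at rest in $\mathcal S_\eps$, diagonal or not, converge within $\mathcal S_{2\eps}$.

Since $2d+T\sigma_i<2\sqrt{\sigma_i}$, the roots in (\ref{roots}) are nonreal and have modulus $\sqrt{1-2dT}$. In a suitable norm, the iteration therefore contracts a neighborhood of $(K^*,0)$ by any prescribed larger factor. By compactness, all these trajectories enter that neighborhood within a bounded number of steps. Hence $\varrho\le\sqrt{1-2dT}\le1-dT$, as required.

Every trajectory segment used in this proof lies in $\mathcal S_{2\eps}$, so the restarting rule never acts on it.
\end{proof}

\begin{remark}
The damping in \cite{FN} is chosen as $d\sim1/\sqrt{\bar\kappa}$, where $\bar\kappa$ is an explicit upper estimate of $\kappa$. For Example \ref{ex}, $\bar\kappa$ is of order $\kappa^3$. With that damping, (\ref{lin}) and (\ref{step}) give $1-\varrho=O(1/(\sqrt{\bar\kappa}\log\bar\kappa))$ for fixed $\eps$. Thus, under either meaning of the condition number, the constant $c$ in \cite[Theorem 6]{FN} cannot be independent of it. Theorem \ref{thm:rate} also shows that the size of the initial sublevel set does affect the best order, through the factor $\log(1/\eps)$.
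\end{remark}

\section{Conclusion}

With constant parameters, the Heavy-ball method needs a damping of at least $e^{-O(1/T)}$ to exclude small cycles, both on the simplest SLQR problem and on typical ones. On Example \ref{ex}, for a fixed small initial gap, this costs exactly one factor of $\log\kappa$. Our constants are not optimized, and the theorems apply to very small dampings and very large condition numbers.

Three questions remain. First, does the exponential lower bound hold for every plant with $B\ne0$ and every small step size? Second, are the cycles of Theorem \ref{thm:generic} attracting, or reachable from rest? We have proved these properties only for scalar plants. Third, what is the sharp constant in the exponent of the damping threshold?

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:upper}}\label{app}
\begin{proof}
We construct a modified energy from finitely many undamped iterates and estimate it with complex step sizes. This method follows \cite{GV}; see also \cite{BG,Verlet}.

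First, we normalize. Put $\rho=\frac1{18}\sqrt{\alpha/\Lambda}$ and $\bar L=100\alpha/\rho^2=180^2\Lambda$. By Lemma \ref{lem:holo} and Cauchy's estimate, the Hessian has norm at most $16\alpha/\rho^2\le\bar L$ on the complex ball of radius $\rho$ around any point of $\mathcal S_{2\eps}$. Replace
\[
(K,p,f,T,d)\quad\text{by}\quad\Big(\frac K\rho,\ \frac p{\rho\sqrt{\bar L}},\ \frac{f-f^*}{\bar L\rho^2},\ T\sqrt{\bar L},\ \frac d{\sqrt{\bar L}}\Big),
\]
and call the new position $x$. The iteration keeps its form, the minimum of $f$ is $0$, and the Hessian is bounded by $1$ on the corresponding unit balls. Write
\[
g=\nabla f(x),\quad a=|p|+|g|,\quad\mathcal H=f(x)+\tfrac12\langle p,p\rangle,\quad\bar\eps=\frac\eps{100\alpha},\quad\ell=\frac16\log\frac{e\alpha}\eps\ge\frac16 .
\]
Initially $\mathcal H\le\bar\eps$. Put $\delta=2dT$, $s_0=10^4T$ and $J=\lfloor\ell/s_0\rfloor-1$. The hypotheses now read $T\le180c_0$ and $\frac1{180}e^{-1080c_0\ell/T}\le d\le\frac1{180}$. For a small absolute $c_0$ they imply
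\begin{equation}\label{small}
s_0\le\tfrac1{12},\qquad J\ge1,\qquad e^{-\ell/s_0}\le\delta/100 .
\end{equation}
Consider a real state with $\mathcal H\le2\bar\eps$. Moving a distance $t\le1$ against the gradient gives $0\le f(x)-t|g|+t^2/2$. Taking $t=1$ shows that $|g|<1$, and taking $t=|g|$ shows that $|g|^2\le2f(x)$. Therefore
\begin{equation}\label{size}
a^2\le4\mathcal H,\qquad(2a)^2e^{6\ell}\le32e/100<1 .
\end{equation}

Second, we define the modified energy. Let $\Psi_s$ be the undamped map with step size $s$, and let $(x_j,p_j)=\Psi_s^j(x,p)$. Set
\begin{align*}
S(j)&=j\mathcal H+\sum_{i=0}^{j-1}\Big(f(x_i)-f(x_0)-\tfrac12\langle p_{i+1}-p_0,p_{i+1}-p_0\rangle\Big),\\
\Gamma(j)&=f(x_j)-f(x_0)-\langle g,x_j-x_0\rangle-\tfrac12\langle p_{j+1}-p_1,p_{j+1}-p_1\rangle .
\end{align*}
Equivalently, $S(j)=\sum_{i=0}^{j-1}f(x_i)+\sum_{i=1}^j\langle p_0-\frac12p_i,p_i\rangle$. Using $p_1-p_0=-sg$ and $s\sum_{i=1}^jp_i=x_j-x_0$, we obtain
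\begin{equation}\label{tele}
S(j)\circ\Psi_s-S(j)=\Gamma(j).
\end{equation}
Let $\Delta^i$ be the $i$-th forward difference in $j$ at $j=0$, and define
\[
\mathcal L=\sum_{i=1}^J\frac{(-1)^{i-1}}i\Delta^i,\qquad\mathcal E=\mathcal LS .
\]
For a polynomial in $j$ of degree at most $J$, the functional $\mathcal L$ returns the derivative at $j=0$.

Since $\Psi_0$ is the identity, the operator $\psi\mapsto\psi\circ\Psi_s-\psi$ raises the order in $s$ by one. By the binomial formula, the coefficient of $s^q$ in $\psi\circ\Psi_s^j$ is then a polynomial in $j$ of degree at most $q$, for any holomorphic $\psi$. Hence the coefficient of $s^q$ in $S(j)$ is a polynomial of degree at most $q+1$. The coefficient of $s^q$ in $\Gamma(j)$ has degree at most $q$. It is divisible by $j^2$, because $\Gamma(j)$ has no constant or linear term in $x_j-x_0$ and $p_{j+1}-p_1$. Consequently, as $s\to0$,
\begin{equation}\label{orders}
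\Delta^iS=O(s^{i-1}),\qquad\mathcal L\Gamma=O(s^{J+1}).
\end{equation}

Next, allow $s$ and $p$ to be complex, with $|s|\le s_0$ and $ae^{3\ell}<1$. For $j\le J+1$, induction gives
\[
|p_j|+|\nabla f(x_j)|\le e^{2js_0}a,\qquad|x_j-x_0|\le js_0e^{2js_0}a\le e^{3js_0}a<1 ,
\]
so the iterates remain in the unit ball. Since $e^{6s_0}\le2$, for $j\le J$ we get
\[
|S(j)-j\mathcal H|\le4j2^ja^2\le4\cdot4^ja^2,\qquad|\Gamma(j)|\le4\cdot2^ja^2 .
\]
Thus $|\Delta^iS|\le4\cdot5^ia^2$ for $2\le i\le J$, and $|\mathcal L\Gamma|\le2\cdot3^{J+1}a^2$. Also $\Delta^1S=\mathcal H-\frac12s^2\langle g,g\rangle$. Apply the Schwarz lemma with (\ref{orders}) at $s=T=10^{-4}s_0$. Together with (\ref{tele}) and (\ref{small}), it gives
\begin{align}
|\mathcal E-\mathcal H|&\le\Big(\frac{T^2}2+2\sum_{i\ge2}5^i10^{-4(i-1)}\Big)a^2\le\frac{a^2}{100},\label{close}\\
|\mathcal E\circ\Psi_T-\mathcal E|&\le2(3\cdot10^{-4})^{J+1}a^2\le e^{-\ell/s_0}a^2\le\frac{\delta a^2}{100}.\label{drift}
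\end{align}

Finally, we include the damping. Take a real state with $\mathcal H\le2\bar\eps$. Its successor is $(x_+,p_+)=\Psi_T(x,(1-\delta)p)$. By (\ref{size}), estimate (\ref{close}) holds on the complex ball of radius $a$ around each momentum between $p$ and $(1-\delta)p$, with $2a$ in place of $a$. Cauchy's estimate gives $|\nabla_p(\mathcal E-\mathcal H)|\le a/25$ on that segment. With (\ref{drift}), we obtain
\[
\mathcal E(x_+,p_+)-\mathcal E(x,p)\le-0.9\,\delta|p|^2+0.05\,\delta a^2 .
\]
Let $g_+=\nabla f(x_+)$. Since $|g_+-g|\le T|p_+|$ and $|p_+|^2\le|p|^2+Ta^2$,
\[
d\big(\langle g_+,p_+\rangle-\langle g,p\rangle\big)\le d\big(T|p_+|^2+\delta|g||p|-T|g|^2\big)\le\tfrac\delta2\big(|p|^2-|g|^2\big)+0.01\,\delta a^2 .
\]
Hence $V=\mathcal E+d\langle g,p\rangle$ satisfies
\[
V(x_+,p_+)-V(x,p)\le-0.4\,\delta\big(|p|^2+|g|^2\big)+0.06\,\delta a^2\le-0.1\,\delta a^2 .
\]
On $\{\mathcal H\le2\bar\eps\}$ we also have $|V-\mathcal H|\le0.05\,\mathcal H$, by (\ref{size}) and (\ref{close}). Moreover, one step increases $\mathcal H$ by at most $2Ta^2\le8T\mathcal H$. By induction, $V\le1.05\,\bar\eps$ and $\mathcal H\le1.11\,\bar\eps$ along the whole trajectory. The gains therefore stay in $\mathcal S_{2\eps}$, and the values of $a^2$ are summable. Thus the momentum and the gradient tend to zero, and Lemma \ref{lem:known} gives $K_k\to K^*$.
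\end{proof}

\end{document}
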